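# Can Bandwidth Replace Sensors? Identifying the Spatial Subspace of a Radio Map from Quantized Measurements

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantized spectrum cartography (SC) estimates a radio map from a few bits per sensor and frequency bin. This work asks whether a *fixed* set of sensors can determine the span of the spatial loss fields at the sensor sites as the number of bins grows. We consider $R\ge2$ emitters whose powers are i.i.d. across bins, with an unknown positive continuous density on a box. For analytic quantizers and almost every propagation matrix, we prove a dichotomy. If the level probabilities satisfy a linear relation with coefficients polynomial in the received power, sufficiently many sensors leave finitely many candidate subspaces. Otherwise, any number of sensors leaves an open set of candidates. Gaussian dither is in the second class at every bit depth. With standard logistic dither and three levels, $R+1$ sensors identify the subspace, as with real-valued feedback, and one eigendecomposition attains mean squared error $O(1/K)$ from $K$ bins. With one bit and $R\ge5$, the least number of sensors that gives generic identifiability, over all analytic quantizers, is exactly $R+3$.

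***Index Terms***— Radio maps, spectrum cartography, quantized data, dithering, identifiability.

## 1. INTRODUCTION

Spectrum cartography (SC) reconstructs received power over space and frequency from sparsely placed sensors. Several methods with recovery guarantees factor the map into the spatial loss fields (SLFs) and power spectral densities (PSDs) of the emitters [3, 4]. Timilsina, Shrestha and Fu [1, 2] extended this approach to limited feedback. Their sensors take a logarithm of the measured power, add Gaussian dither, and quantize.

Adding a sensor is costly, whereas adding frequency bins is often cheap. All bins share the same SLFs, so one may hope to average out the quantization error across frequency and learn the spatial structure exactly. The difficulty is that every new bin also brings new unknown emitter powers. To the best of our knowledge, it has not been asked which quantizers allow these unknowns to be eliminated.

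In this work, we answer this question for quantizers whose level probabilities are analytic in the received power. For almost every propagation matrix, a finite network can narrow the spatial subspace down to finitely many candidates exactly when these probabilities are linearly dependent over the polynomials. The Gaussian quantizer of [1] never has this property, while the same quantizer with standard logistic dither does. We then find the exact sensor counts. Three levels need no more sensors than real-valued feedback. For $R\ge5$, one bit generically needs exactly two more.

## 2. PROBLEM STATEMENT AND BACKGROUND

We use the model $\underline{\mathbf X}(i,j,k)=\sum_{r=1}^R S_r(i,j)c_r(k)$ of [1], with $R\ge2$ known. There are $N>R$ sensors. Let $S\in\mathbb R_{\ge0}^{N\times R}$ be the *propagation matrix*, whose row $s_n^\top$ lists the SLFs at sensor $n$. The powers received in bin $k$ are
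$$x(k)=S\,c(k),\qquad c(k)=[c_1(k),\dots,c_R(k)]^\top,\quad k\in[K].$$
Sensor $n$ reports $Y_{nk}=q\in[Q]$ with probability $p_q(x_n(k))$. Given the powers, the reports are independent.

Our target is the *spatial subspace* $\operatorname{col}(S)$. Real-valued feedback reveals it as soon as the vectors $c(k)$ span $\mathbb R^R$. Separating the emitters and extrapolating to other sites require a prior, and we do not study those steps.

Fix a compact box $\mathcal V\subset\mathbb R^R_{\ge0}$ with nonempty interior. Let $\mathcal D$ be the set of positive continuous probability densities on $\mathcal V$, with the supremum norm. Unless stated otherwise, the $c(k)$ are i.i.d. with unknown density $\mu\in\mathcal D$. Unlimited bandwidth then reveals exactly the law of the reports in one bin:
$$P_{S,\mu}(y)=\int\prod_{n=1}^N p_{y_n}(s_n^\top c)\,d\mu(c),\qquad y\in[Q]^N. \tag{1}$$

A matrix $S'\in\mathbb R_{\ge0}^{N\times R}$ is *compatible* if $P_{S',\mu'}=P_{S,\mu}$ for some probability law $\mu'$ on $\mathbb R^R_{\ge0}$. Its column space is then a *candidate*. The subspace is *identifiable* if it is the only candidate. Our positive results allow arbitrary $\mu'$, and our negative results use only $\mu'\in\mathcal D$. A property holds for *generic* $(S,\mu)$ if it holds on an open dense subset of $\mathbb R_{>0}^{N\times R}\times\mathcal D$.

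### 2.1. SC using Quantized Measurements

The analyses in [1, 2] build on one-bit matrix completion [5] and bound the error of a maximum likelihood estimator. Read literally, the sampling term in [1, Theorem 1] vanishes as $K\to\infty$ with $N$ fixed and bounded PSD entries. This cannot describe the error of the whole tensor, since each $c(k)$ is observed through only $N$ symbols. It does raise the question of whether the spatial factor, which all bins share, can be recovered in this limit.

### 2.2. Estimation with Incidental Parameters

The vectors $c(k)$ are incidental parameters in the sense of Neyman and Scott [6]. The closest earlier results concern binary outcomes with one scalar additive nuisance parameter. Rasch [7] eliminated that parameter under logistic noise, and Chamberlain [8] proved a converse for two observations. Davezies, D'Haultfœuille and Mugnier [9] found further noise laws that work with more observations. Bonhomme [10] formulated elimination as a search for moment conditions free of the nuisance parameter, which is the viewpoint used here. Dhaene and Weidner [11] found numerically that a probit model has no such conditions, and [12] computes identified sets for given noise laws. Related obstructions occur in item response models [13].

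In SC, the nuisance parameter is a vector, its loadings are unknown, and the reports have several levels. We know of no earlier characterization in this setting.

The one-bit sensor count is related to factor analysis. There, second moments identify $R$ factors from $2R+1$ variables in general position [14], and generically when $(N-R)^2>N+R$ [15]. Higher moments are known to help when the factors are independent [16]. We use third moments without independence.

## 3. PROPOSED APPROACH

### 3.1. Dithered Quantization

Fix $a>0$. We call a quantizer *analytic* if $p_1,\dots,p_Q$, with $Q\ge2$, are real-analytic on $(-a,\infty)$ and linearly independent over $\mathbb R$. The main example is the quantizer of [1] with a general dither $V$:
$$Y=q\quad\text{if}\quad b_{q-1}<\log(x+a)+V\le b_q, \tag{2}$$
where $-\infty=b_0<b_1<\dots<b_Q=\infty$.

This quantizer is analytic whenever $V$ has a positive analytic density $f$. Indeed, differentiating a linear dependence would give $\sum_{q<Q}\alpha_qf(b_q-\cdot)=0$ with $\alpha\ne0$. Taking Fourier transforms near the origin rules this out.

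**Definition.** A *polynomial relation* is a tuple of real polynomials $(A_q)$ such that
$$\sum_q A_q(x)\,p_q(x)=0\qquad\text{for all }x\ge0. \tag{3}$$
A nonzero relation is *minimal* if no nonzero relation uses only a proper subset of its levels.

For $Q=2$, a nonzero relation exists exactly when $p_1$ is a rational function.

For logistic dither of scale $\sigma$, put $v=(x+a)^{1/\sigma}$. Then $\mathbb P(Y\le q\mid x)=1/(1+e^{-b_q/\sigma}v)$, so up to a common factor the $p_q$ span $1,v,\dots,v^{Q-1}$. A nonzero relation therefore exists exactly when $j/\sigma$ is an integer for some $j\in[Q-1]$. *Standard logistic dither* is the case $\sigma=1$.

### 3.2. Algorithm Design

Take standard logistic dither and $Q\ge3$, and merge adjacent levels until three remain. Let the two boundaries be $\log t_1<\log t_2$, and put $u=x+a$. Then
$$(p_1,p_2,p_3)=\frac{\big(t_1(t_2+u),\ (t_2-t_1)u,\ u(t_1+u)\big)}{(t_1+u)(t_2+u)}.$$
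The numerators form a basis of the polynomials of degree at most two. Hence there are scores $\xi_0,\xi_1,\xi_2:[3]\to\mathbb R$ with
$$\mathbb E[\xi_j(Y)\mid x]=w(x)\,x^j,\qquad w(x)=\frac{t_1t_2}{(t_1+u)(t_2+u)}. \tag{4}$$
For $t_1=t$ and $t_2=2t$, substitution verifies the values
$$\xi_0=(1,-1,0),\quad \xi_1=(-a,\,2t+a,\,0),\quad \xi_2=(a^2,\,-2t^2-4at-a^2,\,2t^2). \tag{5}$$

**Algorithm 1.** Form the symmetric $N\times N$ matrix
$$\widehat M_{nl}=\frac1K\sum_{k=1}^K\prod_{i=1}^N\xi_{\mathbb 1[i=n]+\mathbb 1[i=l]}(Y_{ik}). \tag{6}$$
Return the span $\widehat{\mathcal U}$ of its $R$ leading eigenvectors.

Every sensor enters every product in (6). As a result, all entries carry the same unknown weight $\prod_iw(x_i(k))$ in bin $k$, and this weight does not change the subspace.

### 3.3. Performance Characterization

Our main result classifies the analytic quantizers.

**Theorem 1.** *Fix an analytic quantizer, $R\ge2$, and $\mu\in\mathcal D$.*

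*(a) Suppose that there is no nonzero polynomial relation. Then, for every $N>R$ and almost every $S$, all matrices sufficiently close to $S$ are compatible.*

*(b) Suppose that there is a nonzero polynomial relation. Then there is $N_0$, depending only on the quantizer and $R$, such that for $N\ge N_0$ and almost every $S$ the set of candidates is finite.*

*(c) In case (b), suppose also that some minimal relation has two nonzero coefficients whose ratio is not an even function. Then $N_0$ can be chosen so that, for $N\ge N_0$, the subspace is identifiable for almost every $S$.*

*Proof Sketch:* Moment conditions free of $\mu$ are linear dependences among the products in (1). Expanding at $c=0$ shows that, for typical $S$, any such dependence forces a relation (3). Conversely, one relation (3) reduces the exponential growth rate of the dimension spanned by the products, so dependences must appear. Combining dependences from disjoint groups of sensors gives algebraic equations for the subspace. Section 4 contains the full proofs of all four theorems. ■

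For a one-bit quantizer (2) with positive analytic dither density, $p_2/p_1$ is strictly monotone near $0$ and hence not even. Thus *a finite network identifies the subspace for almost every $S$ if and only if $p_1$ is rational*. For example, logistic dither works at scales $1,\frac12,\frac13,\dots$ and at no other scale.

For Gaussian dither, the conclusion of Theorem 1(a) holds for an explicit class of matrices.

**Theorem 2.** *Use (2) with Gaussian dither of any positive variance, any $Q$, and any boundaries. Let $\mu\in\mathcal D$, and let $S$ have distinct nonzero rows. Then all nonnegative matrices sufficiently close to $S$ are compatible.*

In particular, suppose that such an $S$ is produced by a continuous generator, as in [1]. Then every nearby choice of latent codes is compatible. Unless the subspace is locally constant in the codes, two different subspaces give the same data distribution for all $K$. Under one of them, any estimator errs by at least half their distance with probability at least $1/2$.

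The next two theorems give exact sensor counts.

**Theorem 3.** *Use (2) with standard logistic dither and $Q\ge3$. For every $N\ge R+1$, every $S$ of rank $R$, and every $\mu\in\mathcal D$, the subspace is identifiable.*

*Moreover, let $t_2=2t_1=2t$, and let the PSDs be deterministic with $0\le x_n(k)\le\alpha$. If the $R$th largest eigenvalue $\gamma$ of $K^{-1}\sum_kx(k)x(k)^\top$ is positive, then Algorithm 1 satisfies*
$$\mathbb E\,\big\|\sin\Theta(\widehat{\mathcal U},\operatorname{col}S)\big\|_F^2\le\frac{4N^2(2t+a)^4\,e^{3N(\alpha+a)/t}}{\gamma^2K}, \tag{7}$$
*where $\Theta$ denotes the principal angles.*

The choice $t=N(\alpha+a)$ makes the numerator of (7) polynomial in $N$.

**Theorem 4.** *Let $Q=2$.*

*(a) For every analytic quantizer, $R\ge4$ and $N\in\{R+1,R+2\}$, generic $(S,\mu)$ has infinitely many candidates.*

*(b) For (2) with standard logistic dither and any threshold, $R\ge5$ and $N=R+3$, the subspace is identifiable for generic $(S,\mu)$.*

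For instance, the simulations in [1] include six emitters. Seven three-level logistic sensors then identify the subspace at their sites, and nine one-bit logistic sensors do so generically. No number of Gaussian-dithered sensors with distinct nonzero rows does so.

## 4. PROOFS

Write $\ell_n(c)=s_n^\top c$, and use primes for objects built from $S'$. Fix a set of levels $\mathcal C\subseteq[Q]$, equal to $[Q]$ unless stated otherwise. For a set $B$ of sensors, let $\pi_B(c)$ be the vector with entries
$$\prod_{n\in B}p_{y_n}(\ell_n(c)),\qquad y\in\mathcal C^B.$$
Let $E_B(S)$ be the span of these functions of $c$, and let
$$\mathcal K_B(S)=\{\theta:\ \theta^\top\pi_B\equiv0\}.$$
We omit $B$ when $B=[N]$.

The functions are analytic on a convex open set containing the nonnegative orthant. An identity among them therefore holds on $\mathcal V$ if and only if it holds on the orthant, and if and only if it holds near $0$.

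Their Taylor coefficients at $0$ are polynomials in $S$. Thus $\mathcal K_B(S)$ is the kernel of a matrix with polynomial entries and countably many rows. Call $S$ *regular for $B$* if this kernel has the least possible dimension. Regularity is an open condition that fails only within the zero set of a nonzero polynomial. By Cramer's rule, $\mathcal K_B(S)$ varies smoothly over the regular matrices.

### 4.1. Two Lemmas

The first lemma is a form of the perturbation argument for mixtures used in [8].

**Lemma 1.** *Let $S$ be regular and $\mu\in\mathcal D$. Let $(S',P')$ be sufficiently close to $(S,P_{S,\mu})$, with $P'\perp\mathcal K(S')$ and $\mathbf 1^\top P'=1$. Then $P'=P_{S',\mu'}$ for some $\mu'\in\mathcal D$, and $\mu'\to\mu$ as $(S',P')\to(S,P_{S,\mu})$.*

*Proof.* The matrix $\Gamma=\int_{\mathcal V}\pi'\pi'^\top dc$ has kernel $\mathcal K(S')$. Its rank is constant near $S$, so its pseudoinverse $\Gamma^\dagger$ is bounded there. Put
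$$\mu'(c)=\mu(c)+\pi'(c)^\top\Gamma^\dagger\,(P'-P_{S',\mu}).$$
Both $P'$ and $P_{S',\mu}$ lie in the range of $\Gamma$, so $\int_{\mathcal V}\pi'\mu'\,dc=P'$. Summing the entries shows that $\mu'$ has mass one. The correction tends to zero uniformly, so $\mu'$ is positive. ■

The second lemma links dependences across sensors to (3).

**Lemma 2.** *Let $E$ be a finite-dimensional space of functions analytic near $\mathbb R^R_{\ge0}$. The following holds for all $s\ge0$ outside the zero set of a nonzero polynomial. If $G_q\in E$ and*
$$\sum_{q\in\mathcal C}G_q(c)\,p_q(s^\top c)\equiv0, \tag{8}$$
*then for each nonzero $c\ge0$ there is a polynomial relation $(\widetilde A_q)_{q\in\mathcal C}$, possibly zero, with $G_q(c)=\widetilde A_q(s^\top c)$ for all $q\in\mathcal C$.*

*Proof.* Expanding (8) at $c=0$ gives a linear system for $G\in E^{\mathcal C}$ whose coefficients are polynomials in $s$. Choose a minor $\Delta(s)$ of largest size that is not identically zero. Cramer's rule gives solutions, polynomial in $s$, that span the solution space wherever $\Delta(s)\ne0$. At such an $s$, every solution $G$ therefore belongs to a family $G(\tilde s;\cdot)$ that is polynomial in $\tilde s$ and solves the system for all $\tilde s\in\mathbb R^R$.

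Fix a nonzero $c\ge0$, and define
$$\tilde s(x)=s+\frac{x-s^\top c}{\|c\|^2}\,c,\qquad \widetilde A_q(x)=G_q(\tilde s(x);c).$$
Each $\widetilde A_q$ is a polynomial, $\widetilde A_q(s^\top c)=G_q(c)$, and $\tilde s(x)^\top c=x$. For $x\ge0$, the function
$$\tau\mapsto\sum_qG_q(\tilde s(x);\tau c)\,p_q(\tau x)$$
is analytic on $[0,1]$ and vanishes near $0$. It therefore vanishes at $\tau=1$, which gives (3). ■

### 4.2. Proof of Theorem 1

**Part (a).** Start with $B=\emptyset$, for which $E_B$ consists of the constants. Suppose that $\mathcal K_B(S)=0$. Apply Lemma 2 with $E=E_B(S)$, and choose a new row $s_n$ outside the exceptional set. Every polynomial relation is zero, so (8) forces all $G_q$ to vanish. Hence $\mathcal K_{B\cup\{n\}}(S)=0$.

By induction, $\mathcal K(S)=0$ for some $S$, and thus for all regular $S$. Lemma 1 with $P'=P_{S,\mu}$ proves (a).

**Parts (b) and (c).** Fix a minimal relation $A$, and let $\mathcal C$ be its set of levels. Any relation $\widetilde A$ supported on $\mathcal C$ satisfies
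$$\widetilde A_qA_{q'}=\widetilde A_{q'}A_q\qquad(q,q'\in\mathcal C), \tag{9}$$
because $A_{q'}\widetilde A-\widetilde A_{q'}A$ is a relation that omits level $q'$.

The $p_q$ are independent over $\mathbb R$. After relabeling, we may therefore assume that $1,2\in\mathcal C$ and that $r=A_1/A_2$ is nonconstant. For (c), choose $A$ and the labels so that $r$ is not even.

*Step 1: Dependences exist.* Let $d=\max_q\deg A_q$, and let $S$ be positive. Multiplication by $\prod_{n\in B}A_1(\ell_n)$ is injective on $E_B(S)$. After this multiplication, (3) eliminates level $1$ from every factor. Hence
$$\dim E_B(S)\le(|\mathcal C|-1)^{|B|}\binom{d|B|+R}{R}.$$
This is less than $|\mathcal C|^{|B|}$ for large $|B|$. On the other hand, $\mathcal K_{\{n\}}(S)=0$ exactly when $s_n\ne0$. So there is a largest $m\ge1$ such that $\mathcal K_B(S)=0$ for $|B|=m$ and $S$ regular for $B$.

*Step 2: Each dependence represents $r(\ell_i)$ as a ratio.* Let $|B|=m$ and $i\notin B$. Suppose that $S$ is regular for $B$, $\{i\}$ and $B\cup\{i\}$. By the choice of $m$, there is a nonzero $\theta\in\mathcal K_{B\cup\{i\}}(S)$. Grouping its terms by the level of sensor $i$ gives
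$$\sum_{q\in\mathcal C}G_q\,p_q(\ell_i)=0,$$
where the $G_q\in E_B(S)$ are not all zero.

For a dense set of $S$, Lemma 2 and (9) show that every such $\theta$ satisfies
$$G_qA_{q'}(\ell_i)=G_{q'}A_q(\ell_i)\qquad(q,q'\in\mathcal C).$$
The kernel varies continuously over regular matrices, so these identities hold at *every* $S$ satisfying our regularity assumptions. Since $s_i\ne0$, no $A_q(\ell_i)$ vanishes identically. Thus no $G_q$ does, and
$$G_1/G_2=r(\ell_i). \tag{10}$$

*Step 3: The data determine the dependences.* Choose $e$ such that, for $j\in\{R-1,R\}$, any $j+1$ functions $r(\ell)$ of nonzero linear forms in $j$ variables satisfy a nontrivial polynomial equation of degree at most $e$ in each argument. Such an $e$ exists: there are $(e+1)^{j+1}$ monomials, and clearing denominators places them in a space of dimension $O(e^j)$. Set
$$L=(R+1)(1+em),\qquad N_0=2L.$$

For each sensor set $H$ with $|H|\le L$, choose a disjoint set $\bar H$ of the same size. The matrix $J=\int\pi_H\pi_{\bar H}^\top\,d\mu$ consists of marginal probabilities of (1). Its left kernel therefore contains $\mathcal K_H(S')$ for every compatible $S'$, including $S$ itself.

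The entries of $J$ are analytic in $S>0$. If $S$ is regular for $H$ and the rows in $\bar H$ repeat those in $H$, then $J$ is a Gram matrix of rank $\dim E_H(S)$. So $J$ has at least this rank for almost every $S$, and its left kernel then equals $\mathcal K_H(S)$.

Consequently, for almost every $S$, every compatible $S'$ satisfies $\mathcal K_H(S')\subseteq\mathcal K_H(S)$. The latter space has the least possible dimension, so
$$\mathcal K_H(S')=\mathcal K_H(S)\qquad\text{whenever }|H|\le L. \tag{11}$$
In particular, $S'$ is regular for all these sets, and its rows are nonzero. Fix such an $S$ with all $R\times R$ minors nonzero, and let $S'$ be compatible.

*Step 4: Polynomial identities transfer.* Let $T$ be a sensor set with $|T|\le R+1$, and let $F$ be a polynomial of degree at most $e$ in each argument. We claim that
$$F\big((r(\ell_i))_{i\in T}\big)\equiv0\iff F\big((r(\ell_i'))_{i\in T}\big)\equiv0. \tag{12}$$

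Choose disjoint sets $B_{ij}$ of size $m$ outside $T$, for $i\in T$ and $j\in[e]$. Step 2 gives functions $G^{ij}_1,G^{ij}_2\in E_{B_{ij}}(S)$ with ratio $r(\ell_i)$. By (11) and Step 2, the same coefficient vectors give nonzero functions for $S'$ with ratio $r(\ell'_i)$.

Replace each monomial $\prod_iz_i^{\alpha_i}$ of $F$ by
$$\prod_{i\in T}\Big(\prod_{j\le\alpha_i}G_1^{ij}\prod_{j>\alpha_i}G_2^{ij}\Big).$$
The resulting function is $F((r(\ell_i))_i)\prod_{i,j}G_2^{ij}$. Since the sets $B_{ij}$ are disjoint, it also has the form $\theta^\top\pi_H$, where $H=\bigcup B_{ij}$. The construction for $S'$ gives the same vector $\theta$. Thus (11) proves (12). Taking real and imaginary parts extends (12) to complex $F$.

*Step 5: Finiteness.* The functions $r(\ell_1),\dots,r(\ell_R)$ are algebraically independent. If $\ell'_1,\dots,\ell'_R$ were linearly dependent, the choice of $e$ and (12) would contradict this. For each $n>R$, we may therefore write
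$$\ell_n=\sum_{i\le R}\lambda_i\ell_i,\qquad \ell'_n=\sum_{i\le R}\lambda'_i\ell'_i.$$
These vectors $\lambda'$, for $n=R+1,\dots,N$, determine $\operatorname{col}(S')$.

Define $\Psi_\lambda(x)=(r(x_1),\dots,r(x_R),r(\lambda^\top x))$. Choose a nonzero $F$, of degree at most $e$ in each argument, with $F\circ\Psi_\lambda\equiv0$. Passing to a factor, we may assume that $F$ is irreducible over $\mathbb C$. By (12), $F\circ\Psi_{\lambda'}\equiv0$.

Choose a basis of $\mathbb R^R$ consisting of vectors $x$ for which $F(r(x_1),\dots,r(x_R),\cdot)$ is a well-defined nonzero polynomial. This choice does not depend on $S'$. For each basis vector, $\lambda'^\top x$ is either a pole of $r$ or is mapped by $r$ to a root of that polynomial. There are finitely many such values, and hence finitely many $\lambda'$. This proves (b).

*Step 6: Uniqueness.* Work over $\mathbb C$. Both $\Psi_\lambda$ and $\Psi_{\lambda'}$ have $R$-dimensional images in the irreducible hypersurface $\{F=0\}$. By Chevalley's theorem, each image contains a dense Zariski-open subset of it. Thus $\Psi_{\lambda'}(x)$ lies in the image of $\Psi_\lambda$ for all $x$ in a dense open set.

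Away from finitely many $z$, the solutions $z'$ of $r(z')=r(z)$ form finitely many local holomorphic branches with nonzero derivatives. At each point of a suitable small polydisc, some choice of branches therefore satisfies
$$\sum_{i=1}^R\lambda_i\varphi_i(x_i)=\varphi_0(\lambda'^\top x). \tag{13}$$
There are finitely many choices, so by the identity theorem one of them works throughout the polydisc.

Differentiating (13) gives
$$\lambda_i\dot\varphi_i(x_i)=\lambda'_i\dot\varphi_0(\lambda'^\top x).$$
Every $\lambda_i$ is nonzero, so every $\lambda_i'$ is nonzero. Since $R\ge2$, we may vary $x_j$ with $j\ne i$, which shows that $\dot\varphi_0$ is constant. Hence $\varphi_i(z)=\zeta_iz+\beta_i$ for $0\le i\le R$.

These maps belong to the group of affine maps that preserve $r$, which has at most $\deg r$ elements. Equation (13) gives
$$\sum_{i=1}^R\lambda_i\beta_i=\beta_0,\qquad \lambda_i'/\lambda_i=\zeta_i/\zeta_0.$$
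Outside finitely many hyperplanes of vectors $\lambda$, the first equation forces every $\beta_i$ to vanish. This excludes only a null set of $S$.

The map $z\mapsto(\lambda'_i/\lambda_i)z$ then belongs to the finite group. Its coefficient is real, so it is $1$ or $-1$. Since $r$ is not even, it is $1$. Thus $\lambda'=\lambda$, which proves (c). ■

### 4.3. Proof of Theorem 2

Let the dither variance be $\sigma^2$. The $p_q$ span the same space as $1$ and the functions $\Phi((\log u-b_q)/\sigma)$, $q<Q$, where $u=x+a$. We first show that these functions are independent over the functions analytic at $u=0$.

Suppose that the $G_q$ are analytic at $0$ and that
$$G_0(u)+\sum_{q=1}^{Q-1}G_q(u)\,\Phi\big((\log u-b_q)/\sigma\big)=0$$
for small $u>0$. Each $\Phi$ term decays faster than any power of $u$, so $G_0=0$. Put $u=e^{-\sigma z}$ and $\beta_q=b_q/\sigma$. Then
$$\Phi(-z-\beta_q)=\frac{e^{-z^2/2-\beta_qz-\beta_q^2/2}}{\sqrt{2\pi}}\int_0^\infty e^{-zv}e^{-\beta_qv-v^2/2}\,dv.$$

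Suppose that some $G_q$ is nonzero. Write each nonzero one as $g_qu^{m_q}(1+O(u))$ with $g_q\ne0$, and let $I$ be the set of indices minimizing $\sigma m_q+\beta_q$. Dividing out the leading exponential gives, for some $\epsilon>0$ and $z\to\infty$,
$$\int_0^\infty e^{-zv}\psi(v)\,dv=O(e^{-\epsilon z}),\qquad \psi(v)=e^{-v^2/2}\sum_{q\in I}g_qe^{-\beta_q^2/2}e^{-\beta_qv}.$$
The $\beta_q$ are distinct, so $\psi$ is a nonzero bounded analytic function. If its first nonzero Taylor term is $\kappa v^j$, the integral is asymptotic to $\kappa\,j!\,z^{-j-1}$. This contradicts the exponential decay.

Now choose $c_0>0$ so that the numbers $d_n=s_n^\top c_0$ are distinct, and order them as $d_1>\dots>d_N>0$. Restrict a dependence $\theta\in\mathcal K(S)$ to the line $c=\tau c_0$. It becomes
$$\sum_qG_q(\tau)\,p_q(d_1\tau)=0,\qquad \tau>-a/d_1.$$
The $G_q$ involve only sensors $2,\dots,N$, so they are analytic at $\tau=-a/d_1$. The independence just proved makes them all vanish identically. Repeating this argument on each $G_q$ gives $\theta=0$. Thus $\mathcal K(S)=0$, and Lemma 1 completes the proof. ■

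### 4.4. Proof of Theorem 3

Put $W(x)=\prod_nw(x_n)>0$. By (4) and conditional independence, the $k$th summand of (6) has conditional mean $W(x(k))\,x(k)x(k)^\top$. So (1) determines $M=\mathbb E[W(x)xx^\top]$, whose integrand is bounded.

The true model gives $\operatorname{col}(M)=\operatorname{col}(S)$. Any compatible model gives $\operatorname{col}(M)\subseteq\operatorname{col}(S')$. Since $S'$ has rank at most $R$, the two subspaces agree.

For deterministic PSDs, let $M=\mathbb E\widehat M$. It is positive semidefinite with column space $\operatorname{col}(S)$. Since $w(x)\ge e^{-3(x+a)/(2t)}$, its $R$th largest eigenvalue satisfies
$$\gamma_M\ge\gamma\,e^{-3N(\alpha+a)/(2t)}.$$
By (5), every product in (6) has magnitude at most $(2t+a)^2$. Independence across bins gives
$$\mathbb E\|\widehat M-M\|_F^2\le N^2(2t+a)^4/K.$$

For positive semidefinite $M$ of rank $R$ and symmetric $\widehat M$, the Davis–Kahan bound in [17, Theorem 2] states that the leading $R$-dimensional eigenspaces satisfy $\|\sin\Theta\|_F\le2\|\widehat M-M\|_F/\gamma_M$. This gives (7). ■

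### 4.5. Proof of Theorem 4

**Part (a).** Let $\mathcal O$ be the open dense set of positive regular matrices with all $R\times R$ minors nonzero. For $S\in\mathcal O$, we claim that
$$\dim E(S)\ge\sum_{j=0}^R\binom Nj. \tag{14}$$
The proof adapts the deletion–restriction count for products of linear forms; see [18].

Put $f=p_1-p_1(0)$. The space $E(S)$ is spanned by the germs at $0$ of $\prod_{n\in I}f(\ell_n)$, $I\subseteq[N]$. Restrict these germs to the hyperplane $\ell_N=0$. The image is the corresponding space for $N-1$ forms in general position in $R-1$ variables. The kernel contains $f(\ell_N)E_{[N-1]}(S)$, which has the same dimension as $E_{[N-1]}(S)$. Induction and Pascal's identity give (14), starting from dimension one when there are no forms or no variables.

Let $h=\dim\mathcal K(S)$. By (14), $h\le1$ for $N=R+1$, and $h\le R+3$ for $N=R+2$. In both cases $NR-h>R^2$, since $R\ge4$. The set
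$$\mathcal M=\{(S,P):S\in\mathcal O,\ P\perp\mathcal K(S),\ \mathbf 1^\top P=1\}$$
is a smooth manifold of dimension $NR+2^N-1-h$.

The projection $(S,P)\mapsto P$ has locally constant rank on an open dense subset $\mathcal M_0$. By the rank theorem, its fibers there are locally manifolds of dimension at least $NR-h>R^2$. Matrices with a given column space have only $R^2$ parameters. Every neighborhood in such a fiber therefore contains infinitely many column spaces.

If $(S,P_{S,\mu})\in\mathcal M_0$, Lemma 1 shows that the nearby points of its fiber are compatible. The same lemma shows that the continuous map $(S,\mu)\mapsto(S,P_{S,\mu})$ is an open map from $\mathcal O\times\mathcal D$ to $\mathcal M$. The preimage of $\mathcal M_0$ is thus open and dense, which proves (a).

**Part (b).** Let $t=e^{b_1}$, and now put $w(x)=t/(t+a+x)$. The scores $(1,0)$ and $(-a,t)$ have conditional means $w(x)$ and $w(x)x$. Define
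$$\mathcal L(g)=\int g(c)\prod_nw(\ell_n(c))\,d\mu(c).$$
Multiplying scores across sensors shows that (1) determines $\mathcal L(\prod_{i\in I}\ell_i)$ for every $I\subseteq[N]$.

Assume that all $R\times R$ minors of $S$ are nonzero, and let $\Lambda=\ker S^\top$, which has dimension three. Let $S'$ be compatible, and let $\Lambda'$ be any three-dimensional subspace of $\ker S'^\top$. It suffices to show that $\Lambda'=\Lambda$.

Write $\ell_v=\sum_nv_n\ell_n$. We have
$$\mathcal L\Big(\ell_v\prod_{i\in I}\ell_i\Big)=0\qquad\text{if }v\in\Lambda'\text{ and }v_i=0\text{ for all }i\in I. \tag{15}$$
Indeed, the left side is a linear combination of the observable moments above. The same combination is zero under $S'$, because $\ell'_v=0$.

*Case 1: $\Lambda\cap\Lambda'$ contains a nonzero vector $v^0$.* This vector has at least $R+1$ nonzero entries. Take any $v\in\Lambda'$. For each $i$ in the support of $v^0$, subtracting a multiple of $v^0$ makes $v_i$ zero without changing $\ell_v$. Hence $\mathcal L(\ell_v\ell_i)=0$.

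These $\ell_i$ span all linear forms, so $\mathcal L(\ell_v^2)=0$. Positivity of the measure gives $\ell_v=0$, and therefore $\Lambda'=\Lambda$.

*Case 2: $\Lambda\cap\Lambda'=0$.* We show that this does not occur for generic $(S,\mu)$. Use $\ell_1,\dots,\ell_R$ as variables, with the lexicographic monomial order. The three-dimensional space $\{\ell_v:v\in\Lambda'\}$ has exactly three leading variables, which we call pivots. We count distinct leading monomials of the polynomials in (15), using only $I\subseteq[R]$ with $|I|\le2$.

- **Degree one.** There are three.
- **Degree two.** For each $i$, the condition $v_i=0$ leaves at least two leading variables. Nonpivot indices give $2(R-3)$ distinct monomials. Pivot indices give six ordered pairs of pivots, and hence at least three more monomials. The total is at least $2R-3$.
- **Degree three.** For each pair $\{i,j\}$, some nonzero $v\in\Lambda'$ has $v_i=v_j=0$. The leading monomial is $\ell_i\ell_j$ times a pivot. Pairs of nonpivots give $\binom{R-3}{2}$ distinct monomials. Each nonpivot, paired with the three pivots, gives at least two more. Pairs of pivots give at least one more. The total is at least $\binom{R-3}{2}+2(R-3)+1=\binom{R-1}{2}$.

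Polynomials with distinct leading monomials are independent. Let $\mathbf m\in\mathbb R^D$ list the values of $\mathcal L$ on the monomials of degrees one to three. For fixed $(S,\Lambda')$, condition (15) thus confines $\mathbf m$ to a linear subspace of codimension at least
$$2R+\binom{R-1}{2}>3R,$$
where the inequality uses $R\ge5$.

The three-dimensional subspaces of $\mathbb R^{R+3}$ form a manifold of dimension $3R$. The semialgebraic set of triples $(S,\Lambda',\mathbf m)$ satisfying these conditions therefore has dimension less than $NR+D$. Its projection lies in the zero set of a nonzero polynomial $\Delta(S,\mathbf m)$.

The condition $\Delta\ne0$ is open in $(S,\mu)$. To see that it is dense, note that $\Delta(S,\cdot)$ is a nonzero polynomial for a dense set of $S$. Moreover, the $D$ monomials multiplied by $\prod_nw(\ell_n)$ are linearly independent. They remain so after adjoining the constant function, since they vanish at $c=0$. Small perturbations of $\mu$ of total mass zero therefore move $\mathbf m$ over a full neighborhood, which contains points with $\Delta\ne0$.

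For generic $(S,\mu)$, only Case 1 remains. This proves (b). ■

## 5. CONCLUSION

We asked whether unlimited bandwidth lets a fixed network determine the spatial subspace of a radio map at its sensor sites. For analytic quantizers and almost every propagation matrix, a finite network can reduce the candidates to a finite set exactly when the quantizer has a nonzero polynomial relation. Gaussian dither has none. Standard logistic dither attains the least possible sensor count: $R+1$ with three levels, and generically $R+3$ with one bit when $R\ge5$.

The negative results concern exact identification. We have not bounded the size of the Gaussian ambiguity, which may be very small in a large network. We also have not compared Algorithm 1 with maximum likelihood at practical bandwidths.
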